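# Tight Border Complexity Bounds for Randomized Block-Coordinate Adaptive Training of Deep Tanh-Type Networks

Claude

*Autonomous unpublished manuscript*

**Keywords:** Adaptive Algorithm; Border Complexity; Deep Model Training; Randomized Block-Coordinate

## Abstract

Randomized block-coordinate optimizers such as RAda evaluate few partial derivatives per step, in the hope of making deep training cheaper. We bound what any implementation can save, in real arithmetic with exp, log, square roots and comparisons. Consider a fully connected bias-free network with $H\ge3$ hidden layers of width $n$, squared loss, and an activation such as tanh or SiLU. For almost every instance, and with high probability over the blocks, approximating a weight updated at step $T$ with sufficiently small error takes $\Omega(THn^2)$ operations, even if every block is a single coordinate. This is the cost of $T$ full backpropagations. For batch size $n^\kappa$ we obtain a bound that is optimal up to a factor $n^{o(1)}$. The bounds are unconditional and allow unlimited precomputation on all input numbers but one. The error threshold is positive and uniform over implementations, but not explicit.

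## 1. Introduction

Coordinate methods pay off when a partial derivative is much cheaper than a gradient. For quadratics and linear models, a cached residual makes this so [2, 3]. Zhou et al. [1] carried the idea to deep learning. Their algorithm RAda samples each coordinate with a small probability $p$ and applies an adaptive update, with the aim of lowering the computational cost. They leave the theoretical effect of $p$ as future work.

Convergence rates cannot determine this cost, because they count derivatives without pricing them. Nor is it enough to observe that a partial derivative seems to need a forward pass. An implementation can cache results, draw all blocks in advance, and merge many steps into fast matrix products. For deep *linear* networks, these devices do save a polynomial factor (Section 6.2).

An implementation can also approximate. The least number of operations that achieves every positive accuracy is called the *border complexity*. Approximation can make independent matrix products cheaper together than apart [14]. Moreover, if $\sin$ and $\arcsin$ are allowed, a program of fixed size approximates every continuous function on an interval [26]. Lower bounds for exact computation therefore do not automatically extend to approximation.

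We prove that, for smooth activations such as tanh, the costs of successive steps add up even in border complexity. A sequence of increasingly accurate programs is replaced by one program whose constants are transseries. Derivations of the transseries field then show that this program must reproduce the exponentials of the training run in chronological order, and must pay for new matrix products at each step.

Our contributions are as follows.

- For every bias-free feedforward graph with unshared weights and squared loss, we prove that on almost every instance each step costs at least a constant times the border rank of the layer products downstream of its block (Theorem 1).
- For fully connected networks with at least three hidden layers, this determines the border complexity of RAda up to a constant at batch size one, and up to $n^{o(1)}$ at polynomial batch sizes. The answer does not depend on $p$ (Corollary 1).
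- For single-coordinate descent on a fixed batch of bounded size, we show that recomputing the downstream part of the network is essentially optimal on every such graph (Proposition 1).

These results concern computing the iterates of a given optimizer to high accuracy. They do not address a fixed floating-point precision, ReLU activations or convolutions. They are also compatible with constant-factor gains in running time.

Section 2 reviews earlier work, and Section 3 fixes the model and tools. Section 4 describes the optimizers covered. Section 5 proves the main theorem, Section 6 applies it, and Section 7 concludes.

## 2. Related Work

By the Baur–Strassen theorem [7], a gradient costs a constant times one function value. It is well understood that this limits coordinate methods which start each step from scratch [2, 4]. Peng et al. [3] catalogue problems where caching helps, and BAdam [5] saves part of the backward pass by updating whole layers. Oracle lower bounds, such as those of Xia and Yuan [6], concern black-box functions and do not price the operations on a known network.

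In algebraic complexity, preprocessing a generic matrix does not make one matrix–vector product subquadratic [8]. Frandsen et al. [9] prove lower bounds for dynamic algebraic problems, where requests must be answered as they arrive. Our implementations have no such obligation. Backurs et al. [10] give conditional hardness results for one batch gradient.

The closest work is by Saha, Xu, Ye and Yu [11]. They prove a direct sum theorem for exact transformer evaluation by circuits with exp and log gates, which was extended to branching algorithms in [12]. Their reduction extracts products of independent input matrices. In our problem, nearly the same matrices are reused for arbitrarily many steps, the input is one real number, and the output is approximate.

We borrow several tools. The differential forms in Appendix C come from Ax's functional Schanuel theorem [16, 17]; see Kirby [19] for their use in constructing derivations. Differential algebra was applied to exp–log computation in [18]. Extracting tensor rank from second-order terms goes back to Strassen [13]. The transseries field is due to van den Dries, Macintyre and Marker [23, 24], and our formula (9) adapts their definition of its derivative.

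## 3. Preliminaries

### 3.1. Notations

We identify a finite family of matrices $(M_i)_i$ with a tensor of order three. The *border rank* $\underline R$ of a real tensor is the least $r$ for which it is a limit of real tensors of rank at most $r$. It is subadditive and does not increase under linear maps of the factors. We repeatedly use the following observation:

$$\text{if the } \Theta_i \text{ are diagonal of size } r, \text{ then } (A\Theta_iB)_i \text{ has rank at most } r. \tag{1}$$

Let $\omega(\kappa)$ be the exponent of multiplying an $n\times n$ matrix by an $n\times\lceil n^\kappa\rceil$ matrix. Thus $\omega(0)=2$ and $\omega(1)<2.38$. By the rectangular asymptotic sum inequality [14, 15], the direct sum of $m$ such products has border rank at least $mn^{\omega(\kappa)}$.

A *derivation* of a field is an additive map satisfying the product rule. No continuity is assumed.

### 3.2. Problem Setup

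A network is a directed acyclic graph without parallel edges. Its sources are the inputs, its only sink is the output $o$, and its other nodes are hidden. Edge $i\in[d]$ goes from $i^-$ to $i^+$ and has its own weight $x_i$. For a feature vector $\mathbf s$, put $h_u=s_u$ at the inputs, and elsewhere

$$a_u=\sum_{i:\,i^+=u}x_ih_{i^-},\qquad h_u=\sigma(a_u).$$

The prediction is $a_o(\mathbf x,\mathbf s)$. Given samples $(\mathbf s_j,y_j)$ and a set $S_t$ of $b$ sample indices, the gradient of the squared loss is

$$\mathbf g_t=\frac1b\sum_{j\in S_t}\big(a_o(\mathbf x_t,\mathbf s_j)-y_j\big)\nabla a_o(\mathbf x_t,\mathbf s_j). \tag{2}$$

A *schedule* consists of mini-batches $S_1,\dots,S_T$ and nonempty blocks $B_1,\dots,B_T\subseteq[d]$. Both may repeat.

### 3.3. Assumptions and Definitions

**Assumption 1.** *The activation is $\sigma(a)=\rho(a,e^{\varphi(a)})$, where $\varphi$ is a real polynomial and $\rho$ is a real rational function whose denominator is nonzero at $(a,e^{\varphi(a)})$ for all real $a$. Moreover, $\sigma(0)=0$ and $\sigma'(0)\varphi'(0)\ne0$. Finally, the function*
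$$\psi(a)=e^{\varphi(a)}\,\partial_2\rho(a,e^{\varphi(a)})$$
*and the function $a\sigma'(a)$ are linearly independent.*

For tanh, take $\varphi=2a$, so that $\psi=\sigma'/2$. SiLU, Mish and the tanh form of GELU also qualify. For these, $\psi\not\equiv0$, while $\psi(a)\to0$ and $a\sigma'(a)\to\infty$ as $a\to+\infty$.

**Definition 1.** *For a block $B$, let $\Gamma(B)$ be the set of hidden nodes reachable from some $i^+$ with $i\in B$, allowing paths of length zero. Let $E(B)=\{i:i^-\in\Gamma(B)\}$. Write $\underline R_b(B)$ for the border rank of the trilinear form*
$$\sum_{i\in E(B)}\sum_{j=1}^bX_i\,Y_{i^-,j}\,Z_{i^+,j}.$$

The slices indexed by $i$ are linearly independent, so $|E(B)|\le\underline R_b(B)\le b|E(B)|$.

**Definition 2.** *An implementation is a possibly random computation tree with one real input $\theta$. A gate applies $+,-,\times,\div,\sqrt{\ },\exp$ or $\log$ to $\theta$, to real constants or to earlier results. A branching node tests a sign. Each gate or test is one operation. A tree without tests is a straight-line program.*

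### 3.4. Definability and Transseries

"Definable" refers to the ordered field $\mathbb R$ with $\exp$, which is o-minimal [20]. We use these standard consequences [21, 22]:

- The members of a definable family of subsets of $\mathbb R$ have boundedly many components.
- Definable sets with empty interior are null, and definable functions are $C^1$ outside such a set.
- Definable closure has the exchange property, so independent sets extend to bases.

Let $\mathcal P$ be the finite set of real coefficients specifying the activation and the optimizer. A tuple is *generic* if it lies in no $\mathcal P$-definable set with empty interior. Equivalently, it is independent over $\mathcal P$ for definable closure. Almost every tuple is generic, and a generic tuple is interior to every $\mathcal P$-definable set containing it.

We next recall the construction in [23, 24]. All series have reverse well-ordered support and are ordered by their leading coefficient.

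Let $\mathbb K_0$ be the field of series $\sum_{a\in\mathbb R}f_aX^a$ with real coefficients. Let $A_0$ and $\mathfrak m_0$ consist of the series supported on $a>0$ and on $a<0$, respectively. Inductively, $\mathbb K_{q+1}$ is the field of series $\sum_{a\in A_q}f_ae^a$ with $f_a\in\mathbb K_q$, and $A_{q+1},\mathfrak m_{q+1}$ are defined in the same way. Then

$$\mathbb K=\bigcup_q\mathbb K_q=\Big(\bigoplus_qA_q\Big)\oplus\mathbb R\oplus\mathfrak m,\qquad \mathfrak m=\bigoplus_q\mathfrak m_q,$$

and $\mathfrak m$ is the set of infinitesimals. The exponential of $\mathbb K$ is the homomorphism given by the symbol $e^a$ on $A_q$, by the usual exponential on $\mathbb R$, and by the Taylor series on $\mathfrak m_q$.

**Fact 1** ([23, 24]). *The ordered exponential field $\mathbb R$ has an elementary extension $\mathbb T$ that is the union of an increasing sequence of copies of $\mathbb K$ over $\mathbb R$.*

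Define the *real coefficients* of $\sum f_ae^a$ recursively as those of all $f_a$ and $a$ with $f_a\ne0$. In $\mathbb K_0$ they are the $f_a$. For a subfield $C\subseteq\mathbb R$, let $\mathbb K_C$ be the set of elements whose real coefficients lie in $C$. It is a $\mathbb Q$-vector space, and

$$(\mathbb K_C+\mathfrak m)\cap\mathbb R=C. \tag{3}$$

## 4. The Algorithms Considered

**Algorithm 1** Block-coordinate adaptive training

**Input:** $\mathbf x_1$, the samples, and a step size $\eta$. The schedule and $\epsilon>0$ are fixed.

For $t=1,\dots,T$:

1. Observe $g_{t,i}$ from (2) for $i\in B_t$.
2. Form $m_{t,i}$ and $v_{t,i}$ from the values observed so far in coordinate $i$.
3. Set $x_{t+1,i}=x_{t,i}-\eta\,m_{t,i}/\sqrt{v_{t,i}+\epsilon}$ for all $i$.

**Assumption 2.** *Each $m_{t,i}$ is a fixed linear form in the observed values, with a nonzero coefficient on $g_{t,i}$ when $i\in B_t$. Each $v_{t,i}$ is nonnegative and is given, on finitely many semialgebraic pieces, by polynomials without constant term.*

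RAda with $\beta_1,\beta_2\in[0,1)$ satisfies this assumption. On a selected coordinate it performs

$$m\leftarrow\beta_1m+(1-\beta_1)g,\qquad v\leftarrow v-(1-\beta_2)\operatorname{sign}(v-m^2)\,m^2,$$

starting from $m=v=0$. Block versions of SGD, momentum, AdaGrad, Adam and Yogi are also covered, with $\epsilon$ under the root. Learning-rate decay can be absorbed into $m_{t,i}$. Unselected coordinates may keep moving, as in RAda, or stay fixed.

An *instance* $\mathbf z$ consists of $\mathbf x_1$, the samples and $\eta$. Fix $i^*\in B_T$. The target is the single number

$$f(\mathbf z)=x_{T+1,i^*}.$$

Write $\mathbf z=(\zeta,\theta)$, where $\theta$ is either the step size or the label of one sample in $S_1$. An implementation may depend arbitrarily on $\zeta$ and on the schedule. All computation that does not involve $\theta$ is therefore free.

## 5. Complexity Analysis

Let $a_{t,u,j}=a_u(\mathbf x_t,\mathbf s_j)$ and $w_{t,u,j}=\varphi(a_{t,u,j})$, for $t\le T$, hidden $u$ and $j\in S_t$. Once the pieces in Assumption 2 are fixed, the run uses only field operations, square roots and the exponentials $e^{w_{t,u,j}}$.

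For a rational array $\lambda$, replace each of these exponentials by $e^{w_{t,u,j}+\varepsilon\lambda_{t,u,j}}$ and propagate the change through the run. Let $\Delta_\lambda F$ be the derivative of a quantity $F$ at $\varepsilon=0$.

For $2\le t\le T$, call a rational combination
$$w=\sum_{r\le t}\sum_{u,j}q_{r,u,j}\,w_{r,u,j}$$
*$t$-fresh* if $q_{t,u,j}\ne0$ for some $u\in\Gamma(B_{t-1})$ and $j\in S_t$.

We need four lemmas. The first says that every exponential influences the target and all later fresh combinations.

**Lemma 1.** *Under Assumptions 1 and 2, the following hold at every generic instance.*

*(a) The coordinates of each $\mathbf x_t$ are algebraically independent over $\mathbb Q$, and $\varphi'(a_{t,u,j})\psi(a_{t,u,j})\ne0$.*

*(b) Suppose that $\lambda\ne0$ has its first nonzero entry at step $t_0$. Then $\Delta_\lambda f\ne0$, and $\Delta_\lambda w\ne0$ for every $t$-fresh $w$ with $t>t_0$.*

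*(c) Every fresh $w$ satisfies $\partial w/\partial\theta\ne0$.*

The proof is in Appendix A.

**Lemma 2.** *Fix a generic $\zeta$, a bounded open interval $I$, and $\gamma,\Lambda>0$. Suppose that, for every $\delta>0$, some implementation uses fewer than $\Lambda$ operations and has error at most $\delta$, with probability greater than $\gamma$ for uniform $\theta\in I$. Then there exist:*

*(a) a number $\theta\in I$ such that $(\zeta,\theta)$ is generic;*

*(b) a derivation $\partial$ of $\mathbb R$ with $\partial\theta=1$ and $\partial e^r=e^r\partial r$ for all $r$, whose kernel $C$ contains $\mathcal P$ and the coordinates of $\zeta$;*

*(c) a straight-line program with fewer than $\Lambda$ gates and constants in $\mathbb K_C$, which can be evaluated in $\mathbb K$ at $\theta$ and has output in $f(\zeta,\theta)+\mathfrak m$.*

The proof is in Appendix B.

**Lemma 3.** *(a) Every derivation of $\mathbb R$ extends to a derivation of $\mathbb K$ preserving $\mathfrak m$.*

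*(b) Let $\theta,\partial,C$ be as in Lemma 2. Let $\lambda:\mathbb K\to\mathbb Q$ be $\mathbb Q$-linear and zero on $\mathbb K_C+\mathfrak m$, and let $\Xi\subset\mathbb K$ be finite. Then some derivation $D$ of $\mathbb K$ preserves $\mathbb R$ and $\mathfrak m$, vanishes on $\mathbb K_C$ and at $\theta$, and satisfies*
$$De^\xi=e^\xi\big(D\xi+\lambda(\xi)\big)\qquad(\xi\in\Xi). \tag{4}$$

The proof is in Appendix C.

**Lemma 4.** *Let $W$ be a strictly triangular real $k\times k$ matrix. Let $\Phi,\Sigma,\Psi$ be real diagonal matrices, with $\Phi,\Psi$ invertible, and put $M=\Phi(I-W\Sigma)^{-1}W\Psi$. For any finite family of derivations $\partial_i$ of $\mathbb R$,*
$$\underline R\big((\partial_iW)_i\big)\le\underline R\big((\partial_iM)_i\big)+3k.$$

The proof is in Appendix D.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Fix a network and a schedule as in Section 3.2, and put*
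$$\Lambda=\frac16\sum_{t=1}^{T-1}\underline R_b(B_t).$$
*For almost every $\zeta$, every bounded open interval $I$ and every $\gamma>0$, there is $\delta>0$ such that every implementation satisfies*
$$\Pr\big[\text{it uses fewer than }\Lambda\text{ operations and }|\text{output}-f(\zeta,\theta)|\le\delta\big]\le\gamma .$$
*The probability is over uniform $\theta\in I$ and the randomness of the implementation.*

**Proof.** Suppose that the conclusion fails for a generic $\zeta$, and apply Lemma 2. Let $G_1,\dots,G_\ell$ be the gate values, where $\ell<\Lambda$.

Call the argument of an exp gate, or the value of a log gate, its *exponent*. Define

$$U_\tau=\mathbb K_C+\mathfrak m+\operatorname{span}_{\mathbb Q}\{\text{exponents of the first }\tau\text{ gates}\}.$$

Let $\Xi$ consist of all these exponents and all $w_{t,u,j}$. For each rational functional $\lambda$ vanishing on $U_0$, Lemma 3(b) supplies a derivation $D_\lambda$. It has two properties, both proved by induction on the operations using (4).

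- On quantities of the training run, $D_\lambda$ equals $\Delta_\lambda$ for the array $\lambda(w_{t,u,j})$.
- If $\lambda$ vanishes on $U_\tau$, then $D_\lambda$ vanishes on $G_1,\dots,G_\tau$. Consequently, $D_\lambda U_\tau\subseteq\mathfrak m$.

*Step 1: every $w_{t,u,j}$ lies in $U_\ell$.* Otherwise, choose $\lambda$ vanishing on $U_\ell$ but not on some $w_{t,u,j}$. Then $D_\lambda$ vanishes on the output, which differs from $f$ by an infinitesimal. Hence $D_\lambda f\in\mathbb R\cap\mathfrak m=\{0\}$, contrary to Lemma 1(b).

We may therefore define $\tau_t$ as the least $\tau$ for which $U_\tau$ contains all $w_{r,u,j}$ with $r\le t$.

*Step 2: for $t\ge2$, the space $U_{\tau_{t-1}}$ contains no $t$-fresh combination.* First we claim that if $U_\tau$ contains a $t$-fresh $w$, then $\tau\ge\tau_{t-1}$. If not, some $\lambda$ vanishes on $U_\tau$ but not on some $w_{r,u,j}$ with $r<t$. Then $D_\lambda w\in\mathbb R\cap\mathfrak m=\{0\}$, again contrary to Lemma 1(b).

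Now let $\tau=\tau_{t-1}$, and suppose that $U_\tau$ contains a $t$-fresh $w$. If $\tau=0$, then $w\in C$ by (3). But $\partial w=\partial w/\partial\theta$ by the chain rule, so this contradicts Lemma 1(c).

If $\tau\ge1$, minimality gives some $w'=w_{r,u,j}$, with $r<t$, in $U_\tau\setminus U_{\tau-1}$. The quotient $U_\tau/U_{\tau-1}$ has dimension one, so $w-qw'\in U_{\tau-1}$ for some rational $q$. This combination is still $t$-fresh, which contradicts the claim.

*Step 3: a sensitivity matrix.* Fix $t\ge2$ with $\Gamma=\Gamma(B_{t-1})$ nonempty. Put $k=b|\Gamma|$ and $\ell_t=\tau_t-\tau_{t-1}$. By Step 2, the $k$ numbers $w_{t,\alpha}$, $\alpha\in\Gamma\times S_t$, are linearly independent over $\mathbb Q$ modulo

$$U'=U_{\tau_{t-1}}+\operatorname{span}_{\mathbb Q}\{w_{t,u,j}:u\notin\Gamma\}.$$

They lie in $U_{\tau_t}$, so $k\le\ell_t$.

Choose functionals $\lambda^\beta$, $\beta\in\Gamma\times S_t$, that vanish on $U'$ and are dual to these numbers. Write $D_\beta=D_{\lambda^\beta}$, and define the real matrix $M_{\alpha\beta}=D_\beta w_{t,\alpha}$.

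Each $\lambda^\beta$ vanishes on the earlier steps, so $D_\beta\mathbf x_t=0$. No edge leads from $\Gamma$ to a hidden node outside $\Gamma$. Hence $D_\beta$ also vanishes on the step-$t$ activations outside $\Gamma$. Inside $\Gamma$, (4) gives

$$D_\beta h_{t,\alpha}=\sigma'(a_{t,\alpha})\,D_\beta a_{t,\alpha}+\psi(a_{t,\alpha})\,\mathbf 1_{\alpha=\beta}.$$

Let $W$ consist of $b$ diagonal copies of the weighted adjacency matrix of $\Gamma$, with $x_{t,i}$ in position $(i^+,i^-)$. Let $\Phi,\Sigma,\Psi$ be diagonal, with entries $\varphi',\sigma',\psi$ evaluated at the $a_{t,\alpha}$. Solving the recursion yields

$$M=\Phi(I-W\Sigma)^{-1}W\Psi. \tag{5}$$

By Lemma 1(a), $\Phi$ and $\Psi$ are invertible. The same lemma provides derivations $\partial_i$ of $\mathbb R$, $i\in[d]$, with $\partial_ix_{t,i'}=\mathbf 1_{i=i'}$. Extend them to $\mathbb K$ by Lemma 3(a).

*Step 4: the same matrix from the program.* Let $Y$ be the $\ell_t\times k$ matrix with entries $D_\beta G_\tau$, for $\tau_{t-1}<\tau\le\tau_t$. The $D_\beta$ vanish on earlier gates, on the constants and at $\theta$. Since $w_{t,\alpha}\in U_{\tau_t}$, there is a rational matrix $Q$ such that $M-QY$ has entries in $\mathfrak m$. The entries of $\partial_iM-Q\,\partial_iY$ are then in $\mathfrak m$ as well.

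Applying the $D_\beta$ to these gates gives

$$Y=\Theta_1(Z_1Y+V_1)+\Theta_2Z_2Y+V_2 .$$

Here $Z_1,Z_2$ are strictly triangular zero-one matrices selecting the two arguments. The diagonal matrices $\Theta_1,\Theta_2$ hold the partial derivatives of the operations, with entry zero for a square root of zero. The rational matrices $V_1,V_2$ hold $\lambda^\beta(\xi)$ for exp gates and $-\lambda^\beta(\xi)$ for log gates, respectively, where $\xi$ is the exponent of the gate.

Derivations vanish on $\mathbb Q$, so

$$\partial_iY=(I-\Theta_1Z_1-\Theta_2Z_2)^{-1}\big[(\partial_i\Theta_1)(Z_1Y+V_1)+(\partial_i\Theta_2)Z_2Y\big].$$

By (1), the tensor $(Q\,\partial_iY)_i$ has rank at most $2\ell_t$ over $\mathbb K$.

Thus, for every real $\varepsilon>0$, some tensor over $\mathbb T$ of rank at most $2\ell_t$ is within $\varepsilon$ of the real tensor $(\partial_iM)_i$. By Fact 1, the same statement holds over $\mathbb R$. Therefore

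$$\underline R\big((\partial_iM)_i\big)\le2\ell_t. \tag{6}$$

*Step 5: summation.* The tensor $(\partial_iW)_i$ is the form in Definition 1 without the edges into $o$. There are at most $|\Gamma|$ such edges, and restoring them adds at most $k$ to the border rank. Lemma 4, (5) and (6) give

$$\underline R_b(B_{t-1})\le2\ell_t+4k\le6(\tau_t-\tau_{t-1}).$$

The outer inequality is trivial when $\Gamma$ is empty. Summing over $t=2,\dots,T$ gives $\Lambda\le\tau_T-\tau_1\le\ell$, a contradiction. ∎

## 6. Applications to Deep Models

### 6.1. The Sampling Probability and the Batch Size

Consider the fully connected network with $n\ge2$ inputs and $H\ge3$ hidden layers of width $n$, so that $d=Hn^2+n$.

Suppose that the blocks are independent and nonempty, with laws invariant under permutations of $[d]$. This covers a single uniform coordinate. It also covers Bernoulli sampling with any $p\in(0,1]$, conditioned on a nonempty outcome.

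**Corollary 1.** *In this setting, let Assumptions 1 and 2 hold, and let $b=\lceil n^\kappa\rceil$ for a fixed $\kappa\ge0$. With probability at least $1-e^{-(T-1)/288}$ over the blocks, the bound of Theorem 1 satisfies*
$$\Lambda\ge\frac{(T-1)H}{144}\,n^{\omega(\kappa)}.$$
*Conversely, RAda can be run exactly with $O(THn^2)$ operations when $b=1$, and with $THn^{\omega(\kappa)+o(1)}$ operations in general.*

**Proof.** Choose a uniform element of each $B_t$, independently. It is uniform on $[d]$. If it enters hidden layer $l\le H-2$, put $N_t=H-l-1$. Otherwise put $N_t=0$.

The set $E(B_t)$ contains $N_t$ complete weight matrices. Their tensor is a direct sum of matrix products, so $\underline R_b(B_t)\ge N_tn^{\omega(\kappa)}$. Moreover,

$$\mathbb EN_t=\frac{n^2}{d}\cdot\frac{(H-1)(H-2)}2\ge\frac{(H-1)(H-2)}{2(H+1)}\ge\frac H{12}.$$

Hoeffding's inequality for $N_t/H\in[0,1]$ gives $\sum_{t<T}N_t\ge(T-1)H/24$ with the stated probability.

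For the converse, full backpropagation uses $O(H)$ matrix products per step, with dimensions $n,n,b$ in some order. The remaining work per step is $O(Hnb+d)$. ∎

In this model, decreasing $p$ saves at most a constant factor at batch size one, and at most $n^{o(1)}$ at polynomial batch sizes. The batch size, in contrast, has a polynomial effect. The cost per sample is of order $Hn^2$ at $b=1$ and is $O(Hn^{1.38})$ at $b=n$.

### 6.2. When Coordinate Steps Are Cheaper

**Proposition 1.** *Consider plain coordinate descent on a fixed batch, with one weight moving per step.*

*(a) Under Assumption 1, on any network, the run can be computed exactly with $O\big(b\sum_{t\le T}(1+|E(B_t)|)\big)$ operations.*

*(b) For the fully connected network with $\sigma(a)=a$, fixed $H$, $b=1$ and $T\ge n$, it can be computed exactly with $Tn^{\omega(1)-1+o(1)}$ operations.*

**Proof.** (a) Store all $a_u$ and $h_u$ for the batch. Their initial values do not depend on $\theta$. The backward pass to the selected edge uses only $E(B_t)$. After the update, propagate the changes forward along the same edges.

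(b) We use the look-ahead technique of [25]. Add a source node joined to the inputs, with the features as weights. Let $G_{uu'}$ be the weighted sum of paths from $u$ to $u'$. The prediction is an entry of $G$, and each of its partial derivatives is a product of two entries.

Any $r$ consecutive steps are determined by the submatrix $G'$ on the source, the output and the endpoints of their edges. Adding a matrix $V$ of weight changes on those edges replaces $G'$ by $G'(I-VG')^{-1}$. Process the first half of the steps recursively, apply this formula, and process the second half. This costs $r^{\omega(1)+o(1)}$. Take $r=n$, and recompute $G$ between rounds. ∎

For bounded $b$, part (a) matches Theorem 1 up to a constant factor, apart from the last step and $O(1)$ operations per step. On fully connected networks, the average cost of a uniform coordinate step is $O(1)$ with one hidden layer, $\Theta(\sqrt d)$ with two, and $\Theta(d)$ with three or more.

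Part (b) shows that Theorem 1 fails without an assumption on the activation.

## 7. Conclusion and Future Work

For bias-free networks with squared loss and tanh-type activations, the costs of successive block-coordinate steps add up on almost every instance. This remains true with caching, look-ahead, randomization and arbitrarily accurate approximation. On fully connected networks with at least three hidden layers, one random coordinate costs essentially as much as the whole gradient.

The main remaining question is quantitative. The proof gives no estimate of $\delta$, so it leaves open what can be saved at moderate precision. Shared weights and piecewise linear activations also require further ideas.

## Appendix

### A. Proof of Lemma 1

*Step 1: continuation to instances with zero residual.* Fix the polynomial pieces used at the generic instance $\mathbf z$. They are used throughout a neighborhood of $\mathbf z$.

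Let $F$ be one of the quantities claimed to be nonzero. For algebraic independence, $F$ is a nonzero rational polynomial evaluated at $\mathbf x_t$. Near $\mathbf z$, it is given by a $\mathcal P$-definable analytic formula. Suppose that $F(\mathbf z)=0$. By genericity, $F$ then vanishes near $\mathbf z$.

Let $\mathcal I$ be the connected manifold of real instances with $y_j=a_o(\mathbf x_1,\mathbf s_j)$ for all $j$. On $\mathcal I$, the fixed formulas give $\mathbf g_t=0$ and $\mathbf x_t=\mathbf x_1$, and every radicand equals $\epsilon$. Each choice of signs $\pm\sqrt\epsilon$ defines a holomorphic branch of the run near $\mathcal I$. Fix $\mathbf z'\in\mathcal I$. By induction on the operations, every complex evaluation sufficiently close to $\mathbf z'$ belongs to one of these branches.

Join $\mathbf z$ to a small neighborhood of $\mathbf z'$ by a path in the complex line through them. Continue the operations along this path, one at a time. The next denominator or radicand is holomorphic along the path and nonzero at $\mathbf z$. Its zeros on the line are therefore isolated, and a small deformation of the path avoids them.

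Hence $F$ continues, as a function of all variables, to one of the branches. That branch vanishes in a neighborhood of $\mathcal I$. It remains to show that no branch does so.

For (a) this is immediate: on $\mathcal I$ we have $\mathbf x_t=\mathbf x_1$, each $a_u$ is nonconstant, and $\varphi'\psi\not\equiv0$.

*Step 2: the leading power of $\eta$.* Work on $\mathcal I$, and write $\mathbf x=\mathbf x_1$. Let $J_r$ have rows $\nabla a_o(\mathbf x,\mathbf s_j)^\top$, $j\in S_r$. Since the residuals vanish,

$$\Delta_\lambda\mathbf g_r=\frac1bJ_r^\top(J_r\Delta_\lambda\mathbf x_r+\mathbf e_r),\qquad e_{r,j}=\sum_u\lambda_{r,u,j}\,\psi(a_u)\frac{\partial a_o}{\partial h_u}\bigg|_{(\mathbf x,\mathbf s_j)}. \tag{7}$$

Since $m_{r,i}=0$, variations of $v_{r,i}$ have no first-order effect. Thus

$$\Delta_\lambda\mathbf x_{r+1}=\Delta_\lambda\mathbf x_r-\eta\sum_{r'\le r}P_{r,r'}\,\Delta_\lambda\mathbf g_{r'}$$

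for constant diagonal matrices $P_{r,r'}$. On every branch, $P_r:=P_{r,r}$ has support exactly $B_r$.

It follows that $\Delta_\lambda\mathbf x_t=0$ for $t\le t_0$. For $t>t_0$, it is a polynomial in $\eta$ of degree at most $t-t_0$. Its coefficient of $\eta^{t-t_0}$ is $(-1/b)^{t-t_0}\mathbf L_t$, where

$$\mathbf L_{t_0+1}=P_{t_0}J_{t_0}^\top\mathbf e_{t_0},\qquad \mathbf L_{r+1}=P_rJ_r^\top J_r\mathbf L_r .$$

For a $t$-fresh $w$, the corresponding coefficient of $\Delta_\lambda w$ is $(-1/b)^{t-t_0}$ times

$$\sum_{u,j}q_{t,u,j}\,\varphi'\big(a_u(\mathbf x,\mathbf s_j)\big)\,\nabla a_u(\mathbf x,\mathbf s_j)^\top\mathbf L_t. \tag{8}$$

Earlier steps and the direct effect of $\lambda$ contribute only lower powers of $\eta$. For (b), it suffices to prove that (8) and coordinate $i^*$ of $\mathbf L_{T+1}$ are not identically zero.

*Step 3: $\mathbf e_{t_0}\not\equiv0$.* Choose $u,j$ with $\lambda_{t_0,u,j}\ne0$, and an input–output path through $u$. Set all weights off this path to zero. Number its hidden nodes $1,2,\dots$, and let $h_0$ be its input.

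The variations at fixed weights satisfy $\dot h_0=0$ and

$$\dot h_l=a_l\sigma'(a_l)\,\frac{\dot h_{l-1}}{h_{l-1}}+\lambda_{t_0,l,j}\,\psi(a_l)$$

on the dense set where $h_{l-1}\ne0$. Varying the incoming weight makes $a_l$ arbitrary and leaves the quotient unchanged. By Assumption 1, $\dot h_l\equiv0$ therefore forces $\lambda_{t_0,l,j}=0$ and $\dot h_{l-1}\equiv0$.

Now $e_{t_0,j}$ is the last $\dot h_l$ times the output weight. If it vanished identically, backward induction would give $\lambda_{t_0,u,j}=0$.

*Step 4: no cancellation.* Let $\alpha_u(\mathbf x,\mathbf s)$ be the part of $a_u$ that is linear in $\mathbf s$. It is the pre-activation of the network with activation $a\mapsto\sigma'(0)a$. Consider the polynomials

$$\pi_{i,u}=\frac{\partial\alpha_u}{\partial x_i}\,\frac{\partial\alpha_o}{\partial x_i},$$

for non-input nodes $u$. Expansion into paths shows that $\pi_{i,u}\ne0$ exactly when $u$ is reachable from $i^+$.

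The nonzero $\pi_{i,u}$ are linearly independent. To see this, substitute $x_i\mapsto x_i\chi_{i^+}/\chi_{i^-}$ on all edges and $s_u\mapsto\chi_us_u$ at all inputs. This multiplies $\pi_{i,u}$ by $\chi_o\chi_u\chi_{i^-}^2\chi_{i^+}^{-2}$. After removing the common factor $\chi_o$, the exponents modulo two determine $u$, and the remaining exponents determine $i$. The polynomials thus belong to distinct characters of the scaling group.

Let $k$ be the least degree in the features that occurs in the Taylor series of the $e_{t_0,j}$. Let $\hat e_j(\mathbf x,\mathbf s)$ be their homogeneous parts of that degree. Substitute $\mathbf s_j=\nu\mu_j\mathbf s$, with independent scalars $\mu_j$, and let $\nu\to0$. Then

$$J_r=\nu\,(\mu_j)_{j\in S_r}\nabla\alpha_o^\top+O(\nu^2),\qquad \mathbf L_t=\nu^{k+2(t-t_0)-1}\big(c_tP_{t-1}\nabla\alpha_o+O(\nu)\big),$$

where

$$c_t=\Big(\sum_{j\in S_{t_0}}\mu_j^{k+1}\hat e_j\Big)\prod_{r=t_0+1}^{t-1}\Big[\Big(\sum_{j\in S_r}\mu_j^2\Big)\sum_{i\in B_{r-1}}(P_{r-1})_{ii}\,\pi_{i,o}\Big].$$

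Every factor is nonzero, so $c_t\not\equiv0$. Coordinate $i^*$ of $P_T\nabla\alpha_o$ is also nonzero, which settles the claim about $\mathbf L_{T+1}$.

The coefficient of $\nu^{k+2(t-t_0)}$ in (8) is

$$\varphi'(0)\,c_t\sum_{u,j}\sum_{i\in B_{t-1}}q_{t,u,j}\,(P_{t-1})_{ii}\,\mu_j\,\pi_{i,u}.$$

Freshness supplies a nonzero term, and linear independence prevents cancellation. This proves (b).

*Step 5: part (c).* For $j\in S_1$, derivatives with respect to $y_j$ satisfy the recursions of Step 2, with $t_0=1$ and $e_{r,j'}=-\mathbf 1_{j'=j}$ in (7). Step 4 applies with $k=0$. On $\mathcal I$, the derivative $\partial w/\partial y_j$ therefore has degree exactly $t-1\ge1$ in $\eta$.

Hence $\partial^2w/\partial\eta\,\partial y_j\not\equiv0$. Neither $\partial w/\partial\eta$ nor $\partial w/\partial y_j$ can vanish in a neighborhood of $\mathcal I$. ∎

### B. Proof of Lemma 2

We first check that each element of $\mathbb K$ has countably many real coefficients, by an argument that goes back to Esterle. Call an ordered set *short* if every monotone sequence indexed by the countable ordinals is eventually constant. The real line is short.

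A series field with short coefficient field and short exponent group is short. Indeed, suppose that $(f_\alpha)$ is nondecreasing and not eventually constant. For fixed $\alpha$, the leading exponent of $f_\beta-f_\alpha$ is nondecreasing in $\beta$, so it stabilizes at some $a_\alpha$. The $a_\alpha$ are nonincreasing, so they stabilize at some $a$. From then on, the coefficients of the $f_\alpha$ at $a$ are nondecreasing and never stabilize, a contradiction.

Thus every $\mathbb K_q$ is short, all supports are countable, and the assertion follows by induction.

Now use the hypothesis with $\delta=1,\frac12,\frac13,\dots$. In each case, fix the randomness so that the success probability remains greater than $\gamma$. The tree has at most $3^\Lambda$ leaves of depth less than $\Lambda$. One of them gives a straight-line program that is defined and $\delta$-accurate on a set of measure at least $\gamma|I|3^{-\Lambda}$.

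Apart from their constants, there are finitely many such programs. Pass to a subsequence with a common form $\Pi_{\mathbf c}$, where $\mathbf c$ is the vector of constants. The sets

$$Z(\mathbf c,\delta)=\{\theta\in I:\ \Pi_{\mathbf c}(\theta)\text{ is defined and }|\Pi_{\mathbf c}(\theta)-f(\zeta,\theta)|\le\delta\}$$

form a definable family, so they have boundedly many components. Our sets therefore contain intervals whose lengths are bounded below. Along a further subsequence, they contain a common open interval $I'$.

The sentence "for every $\delta>0$ there is $\mathbf c$ with $I'\subseteq Z(\mathbf c,\delta)$" holds in $\mathbb R$, and hence in $\mathbb T$. Choose $\mathbf c$ over $\mathbb T$ for an infinitesimal $\delta$.

Let $\mathcal P'$ consist of $\mathcal P$, the coordinates of $\zeta$, and the real coefficients of $\mathbf c$ in every copy of $\mathbb K$ from Fact 1 that contains $\mathbf c$. This set is countable. Choose a real $\theta\in I'$ outside its definable closure. By exchange, $(\zeta,\theta)$ is generic, which gives (a).

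Extend $\{\theta\}$ to a basis of $\mathbb R$ over $\mathcal P'$ for definable closure. Each real number is the value of a $\mathcal P'$-definable function at finitely many basis elements, and that function is $C^1$ near this tuple. Define $\partial$ by differentiating the function in $\theta$. Two such functions that agree at an independent tuple agree near it, so $\partial$ is well defined. The rules of calculus give (b).

Finally, choose a copy of $\mathbb K$ containing $\mathbf c$ and all gate values of $\Pi_{\mathbf c}(\theta)$. This gives (c). ∎

### C. Proof of Lemma 3

Let $D$ be a derivation of $\mathbb R$, and let $\lambda:\mathbb K\to\mathbb Q$ be $\mathbb Q$-linear. Extend $D$ to $\mathbb K_0$ coefficientwise, and from $\mathbb K_q$ to $\mathbb K_{q+1}$ by

$$D\sum_af_ae^a=\sum_a\Big(Df_a+f_a\big(Da+\lambda(a)\big)\Big)e^a. \tag{9}$$

This is a derivation because $a\mapsto Da+\lambda(a)$ is additive. It does not enlarge supports, so it preserves every $\mathfrak m_q$. Taking $\lambda=0$ proves (a).

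The *defect* $e^{-\xi}De^\xi-D\xi$ is additive in $\xi$. On $A_q$ it equals $\lambda$, by (9). On $\mathfrak m_q$ it is zero, because each monomial receives finitely many contributions from the Taylor series, which can therefore be differentiated termwise. If $D$ vanishes on $C$ and $\lambda$ vanishes on $\mathbb K_C$, induction also gives $D\mathbb K_C=0$.

For (b), it therefore suffices to choose the initial derivation of $\mathbb R$ so that it vanishes on $C$ and at $\theta$, and has defect $\lambda(r)$ at the real component $r$ of each $\xi\in\Xi$.

In the space $\Omega_{\mathbb R/C}$ of Kähler differentials, put $\varpi_r=e^{-r}\,\mathrm de^r-\mathrm dr$. This is $\mathbb Q$-linear in $r$ and vanishes for $r\in C$. Let $r_1,\dots,r_N$ be a basis, modulo $C$, of the rational span of these real components. Linear functionals on $\Omega_{\mathbb R/C}$ correspond to derivations vanishing on $C$. So it is enough to show that

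$$\mathrm d\theta,\ \varpi_{r_1},\dots,\varpi_{r_N}$$

are linearly independent over $\mathbb R$. We follow Ax [16].

Evaluating a relation on $\partial$ shows that its coefficient of $\mathrm d\theta$ is zero. Take a shortest relation $\sum_lc_l\varpi_{r_l}=0$, with one coefficient equal to one. The Lie derivative

$$\mathcal L(a\,\mathrm da')=(\partial a)\,\mathrm da'+a\,\mathrm d(\partial a')$$

vanishes on every $\varpi_r$. Applying it gives a shorter relation unless all $c_l$ lie in $C$.

Choose a $\mathbb Z$-basis $(\gamma_m)$ of the additive group generated by the $c_l$. The relation becomes

$$\sum_m\gamma_m\frac{\mathrm de^{r'_m}}{e^{r'_m}}=\mathrm d\Big(\sum_m\gamma_mr'_m\Big),$$

where the $r'_m$ are integer combinations of the $r_l$, not all trivial.

We now use [17, Proposition 4]. It states that, for fields $C\subseteq F$ of characteristic zero, if $\gamma_m\in C$ are linearly independent over $\mathbb Q$ and $\sum_m\gamma_m\,\mathrm dz_m/z_m=\mathrm dz$ in $\Omega_{F/C}$, then every $z_m$ is algebraic over $C$.

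Hence $\partial e^{r'_m}=0$, so every $r'_m$ lies in $C$. This contradicts the choice of the $r_l$. ∎

### D. Proof of Lemma 4

Put $N=\Phi^{-1}M\Psi^{-1}$. The product rule gives

$$\partial_iN=\Phi^{-1}(\partial_iM)\Psi^{-1}+(\partial_i\Phi^{-1})M\Psi^{-1}+\Phi^{-1}M(\partial_i\Psi^{-1}).$$

By (1), $\underline R((\partial_iN)_i)\le\underline R((\partial_iM)_i)+2k$.

Next, $N=W+W\Sigma N$, and $I+\Sigma N$ is triangular with unit diagonal. Differentiating this identity gives

$$\partial_iW=\big[(I-W\Sigma)\,\partial_iN-W(\partial_i\Sigma)N\big](I+\Sigma N)^{-1}.$$

By (1), the term containing $\partial_i\Sigma$ adds at most $k$ to the border rank. ∎
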